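# A Short Proof of the Strong Convergence of Framelet Based Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Shen proved that two framelet based deconvolution algorithms converge in norm to minimizers of $\ell_p$ penalized cost functionals. In this paper, a short self-contained proof of their result is given for $1\le p\le 2$. As in their proof, the thresholding parameters are bounded away from zero (for the first algorithm, we need this only on the unknown coefficients), and the step size of the second algorithm satisfies $0<\delta<2/\max\{1,\mu\}$, where $\mu\ge0$ is its balance parameter. The key observation is that thresholding strictly reduces the Hausdorff measure of noncompactness of any bounded set for which this measure is positive. Hence a bounded sequence of iterates is relatively compact. The proof uses no weak topology, does not require a minimizer to be known in advance, and treats $p=1$ and $p>1$ alike.

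*Mathematics subject classification:* 65T60, 47H08, 90C25, 94A08

*Key words:* Framelet, deconvolution, soft-thresholding, strong convergence, measure of noncompactness

## 1. Introduction

Deconvolution asks for a sequence $\mathbf v\in\ell_2(\mathbb Z)$, given a kernel $\mathbf h$ and an observation

$$\mathbf c=\mathbf h*\mathbf v+\epsilon, \tag{1.1}$$

where $\epsilon\in\ell_2(\mathbb Z)$ is noise. In the framelet approach, analyzed in [4], $\mathbf h$ is made one of the masks of a tight framelet system. The data then determine some framelet coefficients of $\mathbf v$, up to noise, and the others are recovered by iterated thresholding.

Cai and Shen [3] formulated two algorithms of this kind. Their main result [3, Theorems 4.2 and 4.3] is that both converge in norm, in infinite dimensions, to minimizers of explicit cost functionals. It is proved for thresholding parameters with a positive lower bound, and with a step size restriction for the second algorithm. The proof takes weak convergence from [6, Theorem 3.4] and passes to norm convergence by [7, Lemma 3.18].

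Both algorithms reduce to the thresholded Landweber iteration, whose norm convergence has several proofs. Daubechies, Defrise and De Mol [7] obtain weak convergence from Opial's theorem and upgrade it by a series of lemmas. Combettes and Wajs [6] and Combettes and Pesquet [5] allow larger steps and more general penalties, and also begin with weak convergence. Another way to upgrade a weak limit is the Radon–Riesz type property of the penalty, familiar from regularization theory [10].

The simplest proofs that we know are the following two. Bredies and Lorenz [2, Lemma 4] treat $p=1$. They fix a minimizer, prove an $O(1/n)$ rate for the cost, and control all but finitely many coordinates by a Bregman distance estimate. Garrigos, Rosasco and Villa [9, Corollary 4.1] treat penalties containing an $\ell_1$ term. They fix a minimizer, show that the iterates lie in a finite dimensional coordinate subspace, and invoke the weak convergence theorem. Both arguments rest on the existence of a minimizer and on its finite support. For $p>1$ a different argument is needed; see [2, Remark 5].

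In this paper, we prove the compactness of the iterates directly, for all $1\le p\le2$ at once and without reference to a minimizer. Suppose that the thresholding parameters are at least $\lambda_*>0$, and let $\rho$ be the measure of noncompactness of a bounded sequence of iterates. The Landweber step does not increase this measure, thresholding decreases it, and one full iteration merely removes the first term of the sequence. This gives

$$\rho^2+\lambda_*\rho^p\le\rho^2,$$

so $\rho=0$. The usual descent inequality then finishes the proof, and the existence of a minimizer is part of the conclusion. No convergence theorem is quoted. Unlike [2, 9], we obtain no rate of convergence.

Several ingredients are known. Theorem 4.1 below is, as a statement, contained in [6, 7]. Lemma 2.1 and the descent inequality are standard (cf. [2, Lemma 1]), and the passage from a subsequence to the whole sequence is as in [2, Lemma 4]. Formula (4.1) is classical (see [1]), and comparing an orbit with its image is a basic device in the theory of condensing maps [12]. Our contribution is the observation that thresholding is condensing, and the resulting proof. We have not found this argument in the literature.

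The rest of the paper has four sections. Section 2 recalls framelets and thresholding, and Section 3 states the algorithms. Section 4 contains the convergence proof. Section 5 covers finite dimensional data.

## 2. Framelets and Thresholding

In this section, we fix the notation and prove the facts about thresholding that are needed later. All sequences and Hilbert spaces are real. A map is *nonexpansive* if it is Lipschitz with constant $1$.

Let $\mathbf h_0,\dots,\mathbf h_r$ be the masks of a tight framelet system obtained from the unitary extension principle [11], with $\mathbf h_0$ the refinement mask. For $j<0$, let $H_{\ell,j}$ be convolution with $\mathbf h_\ell$ upsampled by the factor $2^{-j-1}$, and put $H_\ell:=H_{\ell,-1}$. Then $\sum_{\ell=0}^rH_{\ell,j}^*H_{\ell,j}=I$. Let

$$\Theta:=\{(\ell,j,k)\in\mathbb Z^3 : 1\le\ell\le r,\ j<0\},\qquad \mathscr H:=\ell_2(\Theta).$$

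The decomposition operator $\mathcal A:\ell_2(\mathbb Z)\to\mathscr H$ sends $\mathbf v$ to the sequence whose $(\ell,j)$ block is $H_{\ell,j}H_{0,j+1}\cdots H_{0,-1}\mathbf v$. We use only two standing properties of this setting:

$$\mathcal A^*\mathcal A=I,\qquad \|H_\ell\|\le1. \tag{2.1}$$

The first is perfect reconstruction [4], and the second follows from $\sum_\ell H_\ell^*H_\ell=I$. By (2.1), $\mathcal N:=I-\mathcal A\mathcal A^*$ is an orthogonal projection, and

$$\|\mathcal A^*x\|^2+\|\mathcal Nx\|^2=\|x\|^2,\qquad x\in\mathscr H. \tag{2.2}$$

Next, let $\Lambda$ be any finite or countable index set. Throughout the paper, $1\le p\le2$, and the thresholding parameters satisfy $\lambda_i\ge0$. On $\ell_2(\Lambda)$, define the penalty and the thresholding operator by

$$\Phi(x):=\sum_{i\in\Lambda}\lambda_i|x_i|^p\in[0,\infty],\qquad (\mathcal Tu)_i:=\arg\min_{y\in\mathbb R}\big\{(u_i-y)^2+\lambda_i|y|^p\big\}.$$

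Thus $\mathcal T$ acts coordinatewise and leaves zero coordinates at zero. Put $\lambda_*:=\inf_{i\in\Lambda}\lambda_i$. Summing $|x_i|^2\le\|x\|^{2-p}|x_i|^p$ over $i$ shows that

$$\Phi(x)\ge\lambda_*\|x\|^p. \tag{2.3}$$

**Lemma 2.1.** *The operator $\mathcal T$ maps $\ell_2(\Lambda)$ into itself and is nonexpansive. For all $u,z\in\ell_2(\Lambda)$,*

$$\|\mathcal Tu\|^2+\Phi(\mathcal Tu)\le\|u\|^2, \tag{2.4}$$

$$\Phi(z)\ge\Phi(\mathcal Tu)+2\langle u-\mathcal Tu,\,z-\mathcal Tu\rangle. \tag{2.5}$$

*Proof.* Let $y=(\mathcal Tu)_i$. Compare the minimizer $y$ with $y+\tau(z_i-y)$, use the convexity of $|\cdot|^p$, divide by $\tau$, and let $\tau\downarrow0$. This gives

$$\lambda_i|z_i|^p\ge\lambda_i|y|^p+2(u_i-y)(z_i-y).$$

For $z_i=0$ it yields $\lambda_i|y|^p\le2(u_i-y)y\le u_i^2-y^2$. Summing over $i$, we get first (2.4) and then (2.5). Finally, adding (2.5) for the pairs $(u,\mathcal Tw)$ and $(w,\mathcal Tu)$ gives $\|\mathcal Tu-\mathcal Tw\|^2\le\langle u-w,\mathcal Tu-\mathcal Tw\rangle$, so $\mathcal T$ is nonexpansive. □

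## 3. Problem Formulation and Algorithms

In this section, we recall the two algorithms of [3] and their cost functionals. Here $\Lambda=\Theta$, and the kernel in (1.1) is $\mathbf h=\mathbf h_s$ for some $0\le s\le r$.

The data determine a sequence $\mathbf k_s\in\mathscr H$ that vanishes outside a set $\Gamma_s\subset\Theta$.

- If $s\ne0$, then $\Gamma_s$ is the $(s,-1)$ block, and $\mathbf k_s$ equals $\mathbf c$ there.
- If $s=0$, then $\Gamma_0$ consists of the blocks with $j\le-2$, and the $(\ell,j)$ block of $\mathbf k_0$ is $H_{\ell,j}H_{0,j+1}\cdots H_{0,-2}\mathbf c$.

Let $\mathcal P$ be the coordinate projection onto $\Gamma_s$. The first model is

$$\min_{\tilde{\mathbf v}\in\mathscr C}\big\{\|\mathcal N\tilde{\mathbf v}\|^2+\Phi(\tilde{\mathbf v})\big\},\qquad \mathscr C:=\{\tilde{\mathbf v}\in\mathscr H:\mathcal P\tilde{\mathbf v}=\mathcal T\mathbf k_s\}. \tag{3.1}$$

**Algorithm 3.1.** Starting from any $\mathbf v_0\in\ell_2(\mathbb Z)$, compute

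$$\mathbf v_{n+1}=\mathcal A^*\mathcal T[\mathbf k_s+(I-\mathcal P)\mathcal A\mathbf v_n]. \tag{3.2}$$

The coefficients $\tilde{\mathbf v}_n:=\mathcal T[\mathbf k_s+(I-\mathcal P)\mathcal A\mathbf v_n]$ satisfy $\mathbf v_{n+1}=\mathcal A^*\tilde{\mathbf v}_n$, and hence

$$\tilde{\mathbf v}_{n+1}=\mathcal T[\mathbf k_s+(I-\mathcal P)\mathcal A\mathcal A^*\tilde{\mathbf v}_n]. \tag{3.3}$$

The second model has parameters $\mu\ge0$ and $\delta>0$:

$$\min_{\tilde{\mathbf v}\in\mathscr H}\Big\{\|H_s\mathcal A^*\tilde{\mathbf v}-\mathbf c\|^2+\mu\|\mathcal N\tilde{\mathbf v}\|^2+\frac1\delta\Phi(\tilde{\mathbf v})\Big\}. \tag{3.4}$$

**Algorithm 3.2.** Starting from any $\tilde{\mathbf v}_0\in\mathscr H$, compute

$$\tilde{\mathbf v}_{n+1}=\mathcal T\big(\tilde{\mathbf v}_n-\mu\delta\,\mathcal N\tilde{\mathbf v}_n+\delta\mathcal AH_s^*(\mathbf c-H_s\mathcal A^*\tilde{\mathbf v}_n)\big). \tag{3.5}$$

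For $\delta=1$, the choices $\mu=1$ and $\mu=0$ give iterations studied in [4] and [8], respectively.

## 4. Analysis of Algorithms

In this section, we prove one convergence theorem on $\ell_2(\Lambda)$ and then obtain both algorithms from it by substitution. The infinite dimension matters only in the following lemma.

**Lemma 4.1.** *Let $\lambda_*>0$, and let $G:\ell_2(\Lambda)\to\ell_2(\Lambda)$ be nonexpansive. Then every bounded sequence satisfying $x_{n+1}=\mathcal TGx_n$ has a norm convergent subsequence.*

*Proof.* For a nonempty bounded set $Y$, let $\chi(Y)$ be the infimum of all $R>0$ such that finitely many balls of radius $R$ cover $Y$. This is the Hausdorff measure of noncompactness. For a finite set $F\subset\Lambda$, let $Q_F$ set the coordinates in $F$ to zero. Then

$$\chi(Y)=\inf_F\ \sup_{y\in Y}\|Q_Fy\|. \tag{4.1}$$

Indeed, let $\eta>0$. Given a finite cover by balls of radius $R$, choose $F$ so that $\|Q_Fa\|\le\eta$ for each center $a$; then $\|Q_Fy\|\le R+\eta$ on $Y$. Conversely, given $F$, the bounded finite dimensional set $(I-Q_F)Y$ is covered by finitely many balls of radius $\eta$. Enlarging their radii by $\sup_{y\in Y}\|Q_Fy\|$ gives a cover of $Y$.

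Now let $X:=\{x_n:n\ge0\}$ and $\rho:=\chi(X)$. Since $G$ maps each ball into a ball of the same radius, $\chi(GX)\le\rho$. Since $X=\{x_0\}\cup\mathcal TGX$, we have $\chi(\mathcal TGX)=\rho$. Since $\mathcal T$ commutes with $Q_F$, inequalities (2.3) and (2.4) give

$$\|Q_F\mathcal Tu\|^2+\lambda_*\|Q_F\mathcal Tu\|^p\le\|Q_Fu\|^2 .$$

Take the supremum over $u\in GX$ and then the infimum over $F$. As $t\mapsto t^2+\lambda_*t^p$ is continuous and increasing on $[0,\infty)$, formula (4.1) yields

$$\rho^2+\lambda_*\rho^p\le\chi(GX)^2\le\rho^2 .$$

Hence $\rho=0$. So $X$ is totally bounded, and its closure is compact. □

**Theorem 4.1.** *Let $1\le p\le2$ and $\lambda_*>0$. Let $K$ be a linear operator from $\ell_2(\Lambda)$ to a Hilbert space $\mathscr Y$ with $\|K\|^2<2$, and let $g\in\mathscr Y$. Then, for every $x_0\in\ell_2(\Lambda)$, the iteration*

$$x_{n+1}=\mathcal T\big(x_n-K^*(Kx_n-g)\big) \tag{4.2}$$

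*converges in norm to a minimizer of $E(x):=\|Kx-g\|^2+\Phi(x)$.*

*Proof.* The map $Gx:=x-K^*(Kx-g)$ is nonexpansive, because

$$\|w-K^*Kw\|^2\le\|w\|^2-(2-\|K\|^2)\|Kw\|^2 .$$

For $x,z\in\ell_2(\Lambda)$ and $y:=\mathcal TGx$, add (2.5) with $u=Gx$ to the identity

$$\|Kz-g\|^2=\|Ky-g\|^2+2\langle y-Gy,\,z-y\rangle+\|K(z-y)\|^2 .$$

The result is

$$E(z)\ge E(y)+2\langle Gx-Gy,\,z-y\rangle+\|K(z-y)\|^2 . \tag{4.3}$$

Take $z=x=x_n$. Since $\langle Gx-Gy,x-y\rangle=\|x-y\|^2-\|K(x-y)\|^2$, we get

$$E(x_n)\ge E(x_{n+1})+(2-\|K\|^2)\,\|x_{n+1}-x_n\|^2 .$$

By (2.4), $E(x_1)<\infty$. Therefore $x_{n+1}-x_n\to0$, and the sequence is bounded, since $\lambda_*\|x_n\|^p\le E(x_1)$ for $n\ge1$.

By Lemma 4.1, a subsequence converges in norm to some $x^\star$. As $\mathcal TG$ is continuous and $\mathcal TGx_n-x_n\to0$, we have $\mathcal TGx^\star=x^\star$. As $\mathcal TG$ is nonexpansive, $\|x_n-x^\star\|$ is nonincreasing, so the whole sequence converges to $x^\star$. Finally, (4.3) with $x=y=x^\star$ gives $E(z)\ge E(x^\star)$ for all $z$. □

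### 4.1. Convergence Analysis for Algorithm 3.1

In this subsection, we obtain [3, Theorem 4.2] by applying Theorem 4.1 to the unknown coefficients.

**Theorem 4.2.** *Let $1\le p\le2$ and $\inf_{i\in\Theta\setminus\Gamma_s}\lambda_i>0$. Then iterations (3.2) and (3.3) converge in norm from any starting point. The limit $\tilde{\mathbf v}$ of (3.3) is a minimizer of (3.1), and the limit of the corresponding iteration (3.2) is $\mathbf v=\mathcal A^*\tilde{\mathbf v}$.*

*Proof.* Let $\Lambda:=\Theta\setminus\Gamma_s$, and regard $\ell_2(\Lambda)$ as the range of $I-\mathcal P$. Put $\mathbf b:=\mathcal T\mathbf k_s$. Then $\mathscr C=\mathbf b+\ell_2(\Lambda)$, and $\Phi(\mathbf b)<\infty$ by (2.4). Since $\mathcal T$ acts coordinatewise, (3.3) shows that for $n\ge1$ we have $\tilde{\mathbf v}_n=\mathbf b+x_n$, where $x_n\in\ell_2(\Lambda)$ and

$$x_{n+1}=\mathcal T\big(x_n-(I-\mathcal P)\mathcal N(\mathbf b+x_n)\big).$$

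This is (4.2) with $K:=\mathcal N|_{\ell_2(\Lambda)}$ and $g:=-\mathcal N\mathbf b$, because $K^*=(I-\mathcal P)\mathcal N$ and $\mathcal N^2=\mathcal N$. Moreover, $\|K\|\le1$, and the cost in (3.1) at $\mathbf b+x$ equals $E(x)+\Phi(\mathbf b)$. By Theorem 4.1, $\tilde{\mathbf v}_n$ converges in norm to a minimizer $\tilde{\mathbf v}$ of (3.1). Hence $\mathbf v_{n+1}=\mathcal A^*\tilde{\mathbf v}_n\to\mathcal A^*\tilde{\mathbf v}$. □

The parameters on $\Gamma_s$ may vanish, which is the choice made in [3] for noise-free data.

### 4.2. Convergence Analysis for Algorithm 3.2

In this subsection, we obtain [3, Theorem 4.3] by combining the two quadratic terms of (3.4) into one.

**Theorem 4.3.** *Let $1\le p\le2$, $\inf_{i\in\Theta}\lambda_i>0$, $\mu\ge0$ and $0<\delta<2/\max\{1,\mu\}$. Then iteration (3.5) converges in norm, from any starting point, to a minimizer of (3.4).*

*Proof.* Let $\Lambda:=\Theta$ and $\mathscr Y:=\ell_2(\mathbb Z)\oplus\mathscr H$, and put

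$$Kx:=\sqrt\delta\,\big(H_s\mathcal A^*x,\ \sqrt\mu\,\mathcal Nx\big),\qquad g:=\big(\sqrt\delta\,\mathbf c,\ \mathbf 0\big).$$

Then $K^*(Kx-g)=\delta\mathcal AH_s^*(H_s\mathcal A^*x-\mathbf c)+\mu\delta\,\mathcal Nx$. So (4.2) is (3.5), and $E$ is $\delta$ times the cost in (3.4). By (2.1) and (2.2),

$$\|Kx\|^2\le\delta\big(\|\mathcal A^*x\|^2+\mu\|\mathcal Nx\|^2\big)\le\delta\max\{1,\mu\}\,\|x\|^2 .$$

Thus $\|K\|^2<2$, and Theorem 4.1 applies. □

We remark that the condition $\inf_i\lambda_i>0$ is not displayed in the theorems of [3], but is assumed in the proofs of Lemmas 4.3 and 4.6 there. It cannot simply be omitted from Theorem 4.3. For example, let all $\lambda_i=0$, let $\mathbf h_s=\frac14[1,2,1]$, and let $\mathbf c$ be the unit impulse. The symbol of $H_s$ is $\cos^2(\omega/2)$, so the range of $H_s$ is dense and does not contain $\mathbf c$. Hence the infimum in (3.4) is zero and is not attained.

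## 5. Algorithms for Finite Dimensional Data

In this section, we consider data in $\mathbb R^{N_0}$. Following [3, Section 5], the convolutions become matrices, with boundary conditions chosen so that $\sum_{\ell=0}^rH_{\ell,j}^*H_{\ell,j}=I$. The decomposition stops at a level $J<0$ and retains the low pass block of that level. This gives a finite index set $\Theta$ and a matrix $A_J$ with $A_J^*A_J=I$. When $s=0$, the low pass block is included in $\Gamma_0$.

Theorem 4.1 allows finite index sets. The proofs of Theorems 4.2 and 4.3 used only (2.1) and the fact that $\mathbf k_s\in\mathscr H$ vanishes outside $\Gamma_s$. They therefore apply with $A_J$ in place of $\mathcal A$, and give [3, Theorems 5.1 and 5.2].

**Theorem 5.1.** *Let $1\le p\le2$, and replace $\mathcal A$ by $A_J$ in (3.1)–(3.5).*

*(a) If $\lambda_i>0$ for all $i\notin\Gamma_s$, then (3.3) converges to a minimizer $\tilde{\mathbf v}$ of (3.1), and the corresponding iteration (3.2) converges to $A_J^*\tilde{\mathbf v}$.*

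*(b) If $\lambda_i>0$ for all $i$, $\mu\ge0$ and $0<\delta<2/\max\{1,\mu\}$, then (3.5) converges to a minimizer of (3.4).*
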